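# Best-of-Both-Worlds Regret for Locally Observable Partial Monitoring with Near-Optimal Dependence on the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers finite locally observable partial monitoring games with $k$ actions and at most $m$ feedback symbols per action. For non-degenerate games without duplicate actions, we give one algorithm with two pseudo-regret guarantees. It achieves $O(m^2k(\log T+\log^5k)/\Delta_{\min})$ in the stochastic regime with a unique optimal action, and $O(m\sqrt{kT}\log^2k)$ in the adversarial regime. Here $T$ is the number of rounds and $\Delta_{\min}$ is the minimum gap. In the worst case over this class of games, the coefficient of $\log T$ is optimal up to a universal constant, and the adversarial bound is optimal up to $O(\log^2k)$ for $T\ge m^2k$. Published best-of-both-worlds bounds scale in the worst case as $k^3$ and $k^{3/2}$, respectively. We also bound the regret under adversarial corruptions. The upper bounds extend to all finite locally observable games when $m$ is replaced by a norm of the loss estimators.

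## 1 Introduction

A partial monitoring (PM) game consists of a loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in\Sigma^{k\times d}$, both known to the learner. In round $t$, the opponent picks an outcome $x_t\in[d]$, possibly depending on the past. The learner draws an action $A_t$ from a distribution $p_t$, loses $\mathcal L_{A_tx_t}$, and sees only $\Phi_{A_tx_t}$. Performance is measured by the pseudo-regret

$$R_T=\max_{b\in[k]}\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{bx_t})\Big].$$

The minimax regret of a finite game is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a,b). The games with regret $O(\sqrt T)$ are the *locally observable* ones, and they include multi-armed bandits.

A best-of-both-worlds (BOBW) algorithm performs well on both i.i.d. and arbitrary outcomes without being told which it faces. Tsuchiya et al. (2023) constructed the first BOBW algorithms for PM. They asked for a $\log T$ rate and for the removal of a redundant factor of $k$. Tsuchiya et al. (2024) obtained the $\log T$ rate and reduced the power of $k$.

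These bounds remain polynomially worse in $k$ than the bandit rates $k\log T/\Delta_{\min}$ and $\sqrt{kT}$. There is a natural reason to suspect that the difference is real. Local observability only guarantees comparisons between *neighboring* actions, so comparing two distant actions may require adding up $k$ noisy estimates. We show that this difficulty does not change the power of $k$ in either regime.

**Table 1.** Bounds for non-degenerate locally observable games without duplicates, up to universal constants. The stochastic column assumes a unique optimal action. The lower bounds are for the worst game, under the conditions of Theorem 10.

| Reference | stochastic | adversarial |
|---|---|---|
| Lattimore and Szepesvári (2020) | – | $mk^{3/2}\sqrt{T\log k}$ |
| Tsuchiya et al. (2023) | $m^2k^4\log T\log(kT)/\Delta_{\min}$ | $mk^{3/2}\sqrt{T\log T\log k}$ |
| Tsuchiya et al. (2024) | $m^2k^2\sum_{a\ne a^*}\log T/\Delta_a$ | $mk^{3/2}\sqrt{T\log T}$ |
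| **Theorem 6** | $m^2k(\log T+\log^5k)/\Delta_{\min}$ | $m\sqrt{kT}\log^2k$ |
| **Theorem 10** (lower bounds) | $m^2k\log T/\Delta_{\min}$ | $m\sqrt{kT}$ |

### 1.1 Contribution of This Study

Our main result, Theorem 6, gives the upper bounds in Table 1. They hold at every horizon and hide no game-dependent constants. If $\mathcal R$ denotes the stochastic bound, the regret under corruption level $C$ is $O(\mathcal R+\sqrt{C\mathcal R})$. The algorithm needs no knowledge of $T$, $C$ or the gaps. It also handles degenerate and duplicate actions, with $m$ replaced by the quantity $V$ defined in Section 2.

Together with Theorem 10, this identifies the worst-case coefficient of $\log T$ as $\Theta(m^2k/\Delta_{\min})$ for the class in Table 1. We do not determine whether the powers of $\log k$ are necessary, and we do not claim optimality for each individual game.

### 1.2 Technical Summary

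The first ingredient is an information bound that is nearly linear in $k$ (Theorem 4). Suppose that a change in the outcome distribution makes a distant action much better, while barely changing the comparison between any two neighbors. An effective-resistance argument shows that *quadratically many* actions must then be nearly optimal. A clustering argument makes these sets of actions disjoint for different changes. Since there are only $k$ actions, some comparison between neighbors must be informative.

The second ingredient concerns self-bounding. Tsuchiya et al. (2023) require the sampling distribution to dominate a multiple of the follow-the-regularized-leader (FTRL) output. Our information bound gives no such guarantee, because it plays only a greedy action and the actions needed for one comparison. We therefore replace the restriction with a concave *bonus* for not concentrating on a single action.

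The third ingredient is a regularizer defined through a pointwise minimum. Near a vertex of the simplex, it measures uncertainty through the neighbors of that vertex. This keeps all powers of $\log k$ out of the coefficient of $\log T$.

### 1.3 Related Work

Exploration by optimization was introduced by Lattimore and Szepesvári (2020), following their Bayesian analysis of PM (2019b). Lemma 3 adapts the duality argument of Lattimore and György (2021) to include a bonus. Certifying an action by comparison with its neighbors goes back at least to Foster and Rakhlin (2012). In the stochastic regime, Komiyama et al. (2015) attain the instance-optimal asymptotic constant under regularity conditions, without an adversarial guarantee. Kirschner et al. (2023) and Balagopalan et al. (2026) study linear and contextual stochastic PM.

BOBW guarantees originate with Bubeck and Slivkins (2012). We use the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021). Tsallis entropy with exponent near $1-1/\log k$ appears, for example, in Dann et al. (2023). One step uses the inverse gap weighting of Abe and Long (1999). The use of pseudo-regret is necessary: even in bandits, logarithmic stochastic regret precludes $\tilde O(\sqrt T)$ expected realized regret against adaptive opponents (Auer and Chiang, 2016).

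## 2 Background

**Notation.** We write $\lesssim$ for inequality up to a universal constant. Let $\ell_a$ be the $a$-th row of $\mathcal L$. Let $\mathcal P_d$ be the simplex on $[d]$, and $\mathcal P(S)$ the simplex on a set $S$. For $\lambda,\lambda'\in\mathcal P_d$, let $\mathrm{TV}_c(\lambda,\lambda')$ be the total variation distance between the laws of $\Phi_{cx}$ under $x\sim\lambda$ and $x\sim\lambda'$.

**Partial Monitoring.** The *cell* $\mathcal C_a\subseteq\mathcal P_d$ consists of the distributions under which $a$ is optimal. An action is *Pareto optimal* if its cell has dimension $d-1$. It is *degenerate* if its cell is nonempty and has smaller dimension. Actions with equal loss vectors are *duplicates*. A game is non-degenerate if it has no degenerate action.

Let $\Pi$ contain one representative of each duplicate class of Pareto optimal actions. These cells cover $\mathcal P_d$, so the comparator in $R_T$ may be taken from $\Pi$. Put

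$$K=|\Pi|\le k,\qquad \Lambda=4+\log K.$$

We assume $K\ge2$, since otherwise zero regret is attainable. Actions $a,b\in\Pi$ are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$. We then call $e=\{a,b\}$ an *edge* and set $\delta_e=\|\ell_a-\ell_b\|_\infty\in(0,1]$. The set of neighbors of $a$ is $\mathcal N(a)$.

**Loss Difference Estimation.** A game is *locally observable* if each edge $e=\{a,b\}$ admits a function $w_e:[k]\times\Sigma\to\mathbb R$ such that

$$\sum_c w_e(c,\Phi_{cx})=\mathcal L_{ax}-\mathcal L_{bx}\quad\text{for all }x,$$

with $w_e(c,\cdot)=0$ unless $\ell_c$ lies on the segment between $\ell_a$ and $\ell_b$. Fix such functions and define

$$V=\max_e\frac2{\delta_e}\sum_c\|w_e(c,\cdot)\|_\infty\ \ge 2.$$

Let $r_e\in\mathcal P_k$ be proportional to $(\|w_e(c,\cdot)\|_\infty)_c$, and put $\mathrm{TV}_e=(\sum_c r_e(c)\mathrm{TV}_c^2)^{1/2}$. Jensen's inequality gives

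$$|(\ell_a-\ell_b)^\top(\lambda-\lambda')|\le V\delta_e\,\mathrm{TV}_e(\lambda,\lambda').\tag{1}$$

The next two lemmas are standard in substance (see Lattimore and Szepesvári, 2020). Proofs omitted from the main text are in Appendix A.

**Lemma 1.** *In a non-degenerate locally observable game without duplicates, the $w_e$ can be chosen so that $V\le8m$.*

**Lemma 2.** *Let $\mathcal Y=\{(\ell_c^\top v+s)_{c\in\Pi}:v\in\mathbb R_+^d,\ s\in\mathbb R\}$, a convex cone.*

*(i) For each $y\in\mathcal Y$, the minimizers of $c\mapsto y_c$ induce a connected subgraph.*

*(ii) For distinct $a,b\in\Pi$, there is $u^a_b\in\mathbb R_+^{\mathcal N(a)}$ with $\|u^a_b\|_1\ge1$ such that, coordinatewise,*

$$\ell_b-\ell_a\ge\sum_{n\in\mathcal N(a)}u^a_{bn}(\ell_n-\ell_a).$$

**Intermediate Regimes.** Let $\Delta\in[0,1]^k$ vanish at exactly one action $a^*$, and let $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. An environment satisfies the *$(\Delta,C,T)$ self-bounding constraint* if every algorithm has

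$$R_T\ge\mathbb E\Big[\sum_{t=1}^T\Delta_{A_t}\Big]-C.$$

The stochastic regime with a unique optimal action satisfies it with $C=0$. If i.i.d. outcomes $x'_t$ are corrupted to $x_t$, it holds with $C$ equal to twice the corruption level $\mathbb E\sum_t\max_a|\mathcal L_{ax_t}-\mathcal L_{ax'_t}|$.

## 3 Follow-the-Regularized-Leader with a Bonus

This section reduces regret analysis to a one-round Bayesian inequality. Let $h:\mathcal P(\Pi)\to\mathbb R_+$ be continuous and concave, let $\beta_t>0$, and let $B_t:\mathcal P_k\to\mathbb R_+$ be concave. FTRL with regularizer $-\beta_th$ has the convex potential

$$\Psi_t(X)=\max_{q\in\mathcal P(\Pi)}\{\beta_th(q)-\langle q,X\rangle\}.$$

Given a cumulative loss estimate $X_t$, a distribution $p\in\mathcal P_k$, and a possibly biased estimator $z:[k]\times\Sigma\to\mathbb R^\Pi$, define

$$\Omega^t_{bx}(p,z)=\sum_cp_c\Big[\mathcal L_{cx}-\mathcal L_{bx}+z(c,\Phi_{cx})_b+\Psi_{t+1}\big(X_t+z(c,\Phi_{cx})\big)\Big]-\Psi_t(X_t)-B_t(p).$$

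> **Algorithm 1.** Set $X_1=0$. For $t=1,2,\dots$:
> 1. Find $(p_t,z_t)$ with $\max_{b\in\Pi,\,x\in[d]}\Omega^t_{bx}(p_t,z_t)\le t^{-2}$.
> 2. Draw $A_t\sim p_t$ and observe $\sigma_t=\Phi_{A_tx_t}$.
> 3. Set $X_{t+1}=X_t+z_t(A_t,\sigma_t)$.

Step 1 is a convex problem in the variables $p_c$ and $p_cz(c,\sigma)$.

A *prior* $\mu$ is a distribution of $(b,x)\in\Pi\times[d]$. Write $q$ and $\lambda$ for its marginals and $\lambda_b$ for the law of $x$ given $b$, with $\lambda_b=\lambda$ if $q_b=0$. Let $q^{c\sigma}$ be the law of $b$ given $\Phi_{cx}=\sigma$. Define

$$\mathrm{Reg}_\mu(p)=p^\top\mathcal L\lambda-\sum_bq_b\ell_b^\top\lambda_b,\qquad I_p(h)=\sum_cp_c\big(h(q)-\mathbb E_\sigma h(q^{c\sigma})\big).$$

We use $I_p(h)$ for all $p\in\mathbb R_+^k$. It is additive in $p$ and in $h$, and it is nonnegative for concave $h$.

**Lemma 3.** *Suppose that for every $t$ and every prior there is $p\in\mathcal P_k$ with*

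$$\mathrm{Reg}_\mu(p)-\beta_{t+1}I_p(h)+(\beta_{t+1}-\beta_t)h(q)\le B_t(p).\tag{2}$$

*Then Step 1 is always feasible, and $R_T\le\beta_1\max h+2+\mathbb E\sum_{t\le T}B_t(p_t)$.*

**Proof.** Consider the vectors that coordinatewise dominate some $\Omega^t(p,z)$. They form a convex set. Indeed, given two pairs $(p,z)$, we can mix the distributions and average the estimators with the corresponding weights $p_c$, using convexity of $\Psi_{t+1}$ and concavity of $B_t$. If Step 1 were infeasible, separation would therefore give a prior with $\langle\mu,\Omega^t(p,z)\rangle\ge t^{-2}$ for all $(p,z)$.

Write $X^{c\sigma}=X_t+z(c,\sigma)$. Then $\langle\mu,\Omega^t(p,z)\rangle$ equals

$$\mathrm{Reg}_\mu(p)+\sum_cp_c\,\mathbb E_\sigma\big[\langle q^{c\sigma},X^{c\sigma}\rangle+\Psi_{t+1}(X^{c\sigma})\big]-\big[\langle q,X_t\rangle+\Psi_t(X_t)\big]-B_t(p).$$

By Fenchel duality, the infimum of the first bracket is $\beta_{t+1}h(q^{c\sigma})$. The second bracket is at least $\beta_th(q)$. By (2), the infimum of the whole expression is at most zero, a contradiction.

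Now fix $b\in\Pi$ and let $Z_t=X_{t,b}+\Psi_t(X_t)\ge0$. Step 1 gives

$$\mathbb E[\mathcal L_{A_tx_t}-\mathcal L_{bx_t}+Z_{t+1}-Z_t]\le\mathbb EB_t(p_t)+t^{-2}.$$

Sum over $t$ and use $Z_1=\beta_1\max h$. ∎

## 4 Locally Observable Case

### 4.1 An Information Bound

Fix a prior and an action $a\in\Pi$ that is optimal for $\lambda$. Put

$$y_c=(\ell_c-\ell_a)^\top\lambda\ge0,\qquad g_b=\max_{c\in\Pi}(\ell_a-\ell_c)^\top\lambda_b\ge0.$$

For an edge $e=\{c,c'\}$, the support condition on $w_e$ gives $\langle r_e,y\rangle\le\max\{y_c,y_{c'}\}$. For $S\subseteq\Pi$, define

$$G(S)=\sum_{b\in S}q_bg_b,\qquad W_p(S)=\sum_cp_c\sum_{b\in S}q_b\mathrm{TV}_c(\lambda,\lambda_b)^2.$$

**Theorem 4.** *In a locally observable game, for every prior, $S\subseteq\Pi$ and $\eta>0$, there is $p'\in\mathbb R_+^k$ with $\|p'\|_1\le1/4$ and*

$$G(S)+\langle p',y\rangle-\frac1\eta W_{p'}(S)\lesssim\eta V^2K\Lambda^3.$$

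The proof is in Section 5.

### 4.2 Proposed Algorithm

**Regularizer.** Let $\alpha=1-1/\Lambda\ge3/4$, and define the concave functions

$$H(q)=\sum_{b\in\Pi}q_b^\alpha-1,\qquad U_S(q)=\Big(\sum_{b\in S}q_b^\alpha\Big)^{1/(2\alpha)}.$$

Write $q(S)=\sum_{b\in S}q_b$. Since $K^{1-\alpha}\le3$, we have $q(S)^\alpha\le\sum_{b\in S}q_b^\alpha\le3q(S)^\alpha$. Hence, for every $a\in\Pi$,

$$0\le H(q)\le3(1-q_a)^\alpha,\qquad\sqrt{q(S)}\le U_S(q)\le3\sqrt{q(S)}.$$

Next, clip the coefficients from Lemma 2:

$$\bar u^a_b=\min\{1,\Lambda^4/\|u^a_b\|_1\}\,u^a_b,\qquad S_a=\{b\ne a:\|u^a_b\|_1>\Lambda^4\}.$$

Put $\xi_{an}(q)=\sum_{b\ne a}q_b\bar u^a_{bn}$ and $\xi_a=\sum_{n\in\mathcal N(a)}\xi_{an}$. We use

$$h=\sqrt K\Lambda^2H+\min\Big\{\sqrt K,\ \min_{a\in\Pi}h_a\Big\},\qquad h_a=\sum_{n\in\mathcal N(a)}\sqrt{\xi_{an}}+2\sqrt{K\xi_a}+\sqrt K\Lambda^2U_{S_a}.\tag{3}$$

The function $h$ is continuous and concave, with $0\le h\le4\sqrt K\Lambda^2$. Moreover,

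$$\xi_a\ge\max\{1-q_a,\ \Lambda^4q(S_a)\},\qquad2\sqrt{K\xi_a}\le h_a\le6\sqrt{K\xi_a}.\tag{4}$$

**Learning Rate and Bonus.** Let $\varepsilon(p)=1-\max_cp_c$. For a sufficiently large universal constant $c_0$, set

$$\beta_t=V\sqrt t,\qquad B_t(p)=c_0V\sqrt{K/t}\;\phi(\varepsilon(p)),\qquad\phi(\varepsilon)=\sqrt\varepsilon+\Lambda^2\min\{\Lambda\varepsilon,1\}.\tag{5}$$

The bonus is concave because $\varepsilon(\cdot)$ is concave and $\phi$ is concave and increasing.

The components of $h$ measure information as follows.

**Lemma 5.** *For every prior and every $p\in\mathbb R_+^k$:*

*(i) $I_p(H)\ge W_p(\Pi)/\Lambda$.*

*(ii) If $q(S)>0$, then $I_p(U_S)\ge W_p(S)/(6\Lambda\sqrt{q(S)})$.*

*(iii) Let $\xi(q)=\sum_bu_bq_b>0$ with $u\ge0$, and let $\lambda'=\sum_bu_bq_b\lambda_b/\xi(q)$. Then $I_p(\sqrt\xi)\ge\frac12\sqrt{\xi(q)}\sum_cp_c\mathrm{TV}_c(\lambda,\lambda')^2$.*

### 4.3 Regret Analysis for Locally Observable Games

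**Theorem 6.** *Consider any finite locally observable game, and run Algorithm 1 with (3) and (5). For every $T\ge1$, the regret in the adversarial regime satisfies*

$$R_T\lesssim V\Lambda^2\sqrt{KT}.$$

*Under a $(\Delta,C,T)$ self-bounding constraint, in which $\Delta$ has a unique zero,*

$$R_T\lesssim\mathcal R+\sqrt{C\mathcal R},\qquad\mathcal R=\frac{V^2K(\log T+\Lambda^5)}{\Delta_{\min}}.$$

*For non-degenerate games without duplicates, one may take $V\le8m$.*

The main step is the following lemma.

**Lemma 7.** *For every prior and every $\beta>0$, there is $p\in\mathcal P_k$ with*

$$\mathrm{Reg}_\mu(p)-\beta I_p(h)\lesssim\frac{V^2\sqrt K}{\beta}\phi(\varepsilon(p)),\qquad h(q)\lesssim\sqrt K\phi(\varepsilon(p)).$$

**Proof.** Take $a$, $y$ and $g_b$ from Section 4.1. Drop the index $a$ from $u^a$, $\bar u^a$, $\xi_{an}$, $\xi_a$ and $S_a$, and write $e_n=\{a,n\}$. We have

$$\mathrm{Reg}_\mu(p)=\langle p,y\rangle+\sum_{b\ne a}q_b(\ell_a-\ell_b)^\top\lambda_b.$$

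For $b\ne a$ and $s\in[0,1]$, Lemma 2(ii) gives

$$(\ell_a-\ell_b)^\top\lambda_b\le(1-s)g_b-s\sum_nu_{bn}(\ell_n-\ell_a)^\top\lambda_b.\tag{6}$$

We build $p$ from pieces of total mass at most $1/2$ and put the remaining mass on $a$. Thus $\varepsilon(p)=1-p_a$. Since $I_p$ is additive, each piece contributes its information separately.

*Case 1: $h_a(q)<\sqrt K$.* By (4), $\xi<1/4$ and $q_a>3/4$. Hence $h_{a'}(q)>\sqrt K$ for all $a'\ne a$. The minimum in (3) therefore equals $h_a$ at $q$, and it is at most $h_a$ at each posterior. It follows that $I_p(h)\ge I_p(h_a)$.

We use two kinds of pieces.

- For each neighbor $n$, put mass $\xi_n/2$ on $n$ and add $(\xi_n/2)r_{e_n}$. Together these contribute at most $\xi_ny_n$ to $\langle p,y\rangle$.
- Add the vector $p'$ from Theorem 4 for the set $S$, with $\eta=6\sqrt{q(S)}/(\beta\sqrt K\Lambda)$. If $q(S)=0$, take $p'=0$.

For $\xi_n>0$, let $\lambda^{(n)}=\sum_{b\neq a}q_b\bar u_{bn}\lambda_b/\xi_n$. Apply (6) with $s$ equal to the clipping factor, which is $1$ outside $S$. This gives

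$$\mathrm{Reg}_\mu(p)\le\sum_{n:\,\xi_n>0}\xi_n(\ell_n-\ell_a)^\top(\lambda-\lambda^{(n)})+G(S)+\langle p',y\rangle.$$

Write $v_n=\mathrm{TV}_{e_n}(\lambda,\lambda^{(n)})$. By (1) and Lemma 5(iii), the $n$-th summand minus $\beta$ times the information from $(\xi_n/2)r_{e_n}$ is at most

$$\xi_n\big(Vv_n-\beta\sqrt{\xi_n}\,v_n^2/4\big)\le V^2\sqrt{\xi_n}/\beta.$$

By Lemma 5(ii), $\beta I_{p'}(h_a)\ge W_{p'}(S)/\eta$. Theorem 4 and (4) now yield

$$\mathrm{Reg}_\mu(p)-\beta I_p(h)\lesssim\frac{V^2}\beta\Big(\sum_n\sqrt{\xi_n}+\Lambda^2\sqrt{Kq(S)}\Big)\lesssim\frac{V^2\sqrt{K\xi}}\beta.$$

Since $\varepsilon(p)\ge\xi/2$, this proves the first claim.

For the second claim, note that $h(q)\lesssim\sqrt K(\Lambda^2\xi^\alpha+\sqrt\xi)$. If $\xi\le\Lambda^{-8}$, then $\Lambda^2\xi^\alpha\le\sqrt\xi$. Otherwise $\xi^\alpha\le\Lambda^{8/\Lambda}\xi\le16\xi$. In both cases $h(q)\lesssim\sqrt K\phi(\xi/2)$.

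*Case 2: $h_a(q)\ge\sqrt K$.* Now $\xi\ge1/36$ by (4). Set

$$\eta=\frac1{\beta\sqrt K\Lambda},\qquad\gamma=\eta V^2K\Lambda^3=\frac{V^2\sqrt K\Lambda^2}\beta.$$

Lemma 5(i) gives $\beta I_p(h)\ge W_p(\Pi)/\eta$. Let $n_0$ minimize $y_n$ over $\mathcal N(a)$. Put mass $1/(72\Lambda)$ on $n_0$, and add the vector $p'$ from Theorem 4 for the set $\Pi$. Then $\phi(\varepsilon(p))\ge\Lambda^2/72$, which proves the second claim. For the first, it suffices to obtain $\mathrm{Reg}_\mu(p)-W_p(\Pi)/\eta\lesssim\gamma$.

If $y_{n_0}\le4\gamma$, this follows from Theorem 4 and (6) with $s=0$.

Otherwise, add one more piece,

$$p''=\sum_n\frac{\gamma}{2Ky_n}r_{e_n}.$$

It has mass at most $1/8$, and $\langle p'',y\rangle\le\gamma/2$. By (1) and the AM–GM inequality,

$$(\ell_n-\ell_a)^\top\lambda_b\ge\frac{y_n}2-\frac{V^2\mathrm{TV}_{e_n}(\lambda,\lambda_b)^2}{2y_n}.$$

Apply (6) with $s$ equal to the clipping factor divided by $\Lambda$. Since $\bar u_{bn}/\Lambda\le\Lambda^3$, we obtain

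$$\sum_{b\ne a}q_b(\ell_a-\ell_b)^\top\lambda_b\le G(\Pi)-\frac{\xi y_{n_0}}{2\Lambda}+\frac1\eta W_{p''}(\Pi).$$

The negative term cancels the cost $y_{n_0}/(72\Lambda)$ of playing $n_0$. The last term is cancelled by the information from $p''$. What remains is $O(\gamma)$ by Theorem 4. ∎

**Proof of Theorem 6.** Use Lemma 7 with $\beta=\beta_{t+1}$. Since $\beta_{t+1}-\beta_t\le V/\sqrt t$, condition (2) holds for a universal $c_0$. Lemma 3 gives

$$R_T\lesssim V\sqrt K\Big(\Lambda^2+\sum_{t\le T}\frac{\mathbb E\,\phi(\varepsilon(p_t))}{\sqrt t}\Big).$$

The adversarial bound follows from $\phi\le2\Lambda^2$.

For the second bound, let $\varepsilon_t=\mathbb E[1-p_{t,a^*}]$ and $Q=\sum_{t\le T}\varepsilon_t$. Jensen's inequality gives $\mathbb E\,\phi(\varepsilon(p_t))\le\phi(\varepsilon_t)$. By Cauchy–Schwarz, $\sum_t\sqrt{\varepsilon_t/t}\le\sqrt{Q(1+\log T)}$. Splitting the sum at $t=\Lambda Q$ gives $\sum_tt^{-1/2}\min\{\Lambda\varepsilon_t,1\}\le3\sqrt{\Lambda Q}$. Therefore

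$$R_T\lesssim V\sqrt K\Lambda^2+V\sqrt{KQ(\log T+\Lambda^5)}.$$

The constraint gives $Q\le(R_T+C)/\Delta_{\min}$, so $R_T\lesssim\mathcal R+\sqrt{\mathcal R(R_T+C)}$. Solving for $R_T$ completes the proof. ∎

## 5 Proof of the Information Bound

For $f\in\mathbb R^\Pi$ and an edge $e=\{c,c'\}$, write $\nabla_ef=|f_c-f_{c'}|$.

We use two facts about a network on $n$ vertices with conductances $\chi_e>0$. Let $R(e)$ be the effective resistance between the ends of $e$.

- *Dirichlet's principle:* every function $F$ on the vertices satisfies $(\nabla_eF)^2\le R(e)\sum_{e'}\chi_{e'}(\nabla_{e'}F)^2$.
- *Foster's theorem* (Foster, 1949): $\sum_e\chi_eR(e)$ equals $n$ minus the number of components.

### 5.1 Counting Actions at One Level

**Lemma 8.** *Let $y,f\in\mathbb R^\Pi$, $s\in\mathbb R$ and $\kappa,\omega>0$, and let $\Theta$ be an interval of length $|\Theta|$. Let $\mathcal E$ be a set of edges $e=\{c,c'\}$ with $f_c<s<f_{c'}$ and $\nabla_ef\le\omega\delta_e$, having $n$ distinct endpoints in total.*

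*Suppose that for every $v\in\mathcal V=\{v\in\mathbb R_+^d:\|v\|_1\le\kappa\}$ there are $\theta\in\Theta$ and $e\in\mathcal E$ such that both ends of $e$ minimize $y_c+\ell_c^\top v-\theta f_c$ over $c\in\Pi$. Then $\kappa\le8n\omega|\Theta|$.*

**Proof.** Fix $\theta_0\in\Theta$ and set $A_c(v)=y_c+\ell_c^\top v-\theta_0(f_c-s)$. Let $\zeta_e$ be the distribution on the ends of $e$ under which $f$ has mean $s$. Put $A_e=\sum_c\zeta_e(c)A_c$, which does not depend on $\theta_0$.

The hypothesis implies $\min_eA_e(v)\le A_c(v)+|\Theta||f_c-s|$ for all $c$ and all $v\in\mathcal V$. These functions are affine in $v$. By the minimax theorem, each $c$ therefore has a distribution $M_c$ on $\mathcal E$ with

$$\sum_eM_c(e)A_e(v)\le A_c(v)+|\Theta||f_c-s|\quad\text{for all }v\in\mathcal V.\tag{7}$$

Consider the Markov chain on the $n$ endpoints that, from $c$, draws $e\sim M_c$ and then moves to $c'\sim\zeta_e$. Let $\pi$ be a stationary distribution and $\bar M=\sum_c\pi_cM_c$, so that $\pi=\sum_e\bar M(e)\zeta_e$. Give $e=\{c,c'\}$ the conductance $\chi_e=\bar M(e)\zeta_e(c)\zeta_e(c')$, and discard edges of zero conductance. At least one edge remains. We have

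$$\Gamma:=|\Theta|\sum_c\pi_c|f_c-s|=2|\Theta|\sum_e\chi_e\nabla_ef\le2\omega|\Theta|\sum_e\chi_e\delta_e.\tag{8}$$

Fix $v\in\mathcal V$ and a remaining edge $e_0$. Let $z_0$ and $z_0+\tau$, with $\tau\ge0$, be the values of $A(v)$ at its ends. Let $\varphi$ be a concave nondecreasing function with

$$\varphi'(z)=\min\{\tau,(z_0+\tau-z)_+\}.$$

Jensen's inequality and (7) give

$$\sum_e\bar M(e)\varphi(A_e)\le\sum_c\pi_c\varphi(A_c)+\tau\Gamma.$$

Since $\varphi$ is concave and $\varphi'$ is $1$-Lipschitz,

$$\varphi(z')\le\varphi(z)+\varphi'(z)(z'-z)-\tfrac12(\varphi'(z')-\varphi'(z))^2.$$

Take $z=A_e$ and average over $z'=A_c$ with $c\sim\zeta_e$. A second moment about any point is at least the variance. Hence, with $F_c=\varphi'(A_c)$ and $e=\{c,c'\}$,

$$\varphi(A_e)-\zeta_e(c)\varphi(A_c)-\zeta_e(c')\varphi(A_{c'})\ge\tfrac12\zeta_e(c)\zeta_e(c')(\nabla_eF)^2.$$

Averaging over $\bar M$ and using stationarity yields $\sum_e\chi_e(\nabla_eF)^2\le2\tau\Gamma$. As $\nabla_{e_0}F=\tau$, Dirichlet's principle gives $\tau\le2\Gamma R(e_0)$.

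Thus $\nabla_eA(v)\le2\Gamma R(e)$ for every remaining edge and every $v\in\mathcal V$. Comparing $v=0$ with the other vertices of $\mathcal V$ gives $\kappa\delta_e\le4\Gamma R(e)$. By Foster's theorem, $\kappa\sum_e\chi_e\delta_e\le4n\Gamma$. Now apply (8). ∎

### 5.2 Counting Nearly Optimal Actions

**Lemma 9.** *Let $y,f\in\mathbb R^\Pi$ satisfy $y\ge0$ and $y_a=f_a=0$ for some $a$. Let $P\in(0,1]$ and $\rho,G>0$. Assume that $y-\theta f\in\mathcal Y$ for all $\theta\in[-P,1]$, and that every edge $e=\{c,c'\}$ satisfies*

$$(\nabla_ef)^2\le\rho\,\delta_e^2\,(G+y_c+y_{c'}).\tag{9}$$

*Let $g=\max_c(f_c-y_c)$ and $0<D\le g$. Let $N$ be the number of $c\in\Pi$ with $f_c-y_c\ge g-D$, and put $J=1+\log(1/P)$. Then*

$$D\lesssim\sqrt{N\rho(g+JG)}+J\sqrt{\rho G}.$$

**Proof.** *Step 1: the lower envelope.* For $v\in\mathbb R_+^d$, define

$$\psi_v(s)=\min\Big\{\sum_c\zeta_c(y_c+\ell_c^\top v):\zeta\in\mathcal P(\Pi),\ \langle\zeta,f\rangle=s\Big\},\qquad\psi=\psi_0.$$

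These functions are convex and piecewise linear, and $\psi\le\psi_v\le\psi+\|v\|_1$. Let $b$ maximize $f-y$. On $[0,f_b]$, the function $\psi$ is nondecreasing with $\psi(0)=0$. Put

$$\psi_+(s)=\psi(s)+Ps,\qquad\psi_-(s)=\psi(s)+g-s.$$

Then $\psi_+$ is increasing. The function $\psi_-$ is convex and nonnegative, with $\psi_-(0)=g$ and $\psi_-(f_b)=0$, so it is nonincreasing.

Choose $s_2\in(0,f_b)$ with $\psi_-(s_2)=D/8$, and set $s_1=(1-\frac D{8g})s_2$. Then $s_2\ge g/2$. On $[s_1,s_2]$, convexity gives

$$D/8\le\psi_-\le D/4,\qquad Ps_2/2\le\psi_+\le2s_2.$$

Cut $[s_1,s_2]$ into $O(J)$ pieces so that $Y_i/2\le\psi_+\le Y_i$ on piece $i$, where $Y_i=2^{1-i}s_2$ for $i\ge0$. Let $l_i$ be the length of piece $i$, and set $\omega_i=\sqrt{\rho(G+6Y_i)}$. Let $N_i$ count those of the $N$ actions whose value $f_c$ lies in the interior of piece $i$. We claim that

$$l_i\le\omega_i\big(3+21\sqrt{N_i}\big).\tag{10}$$

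Fix a piece with $l_i>3\omega_i$, and drop the index from $l_i$, $\omega_i$ and $Y_i$.

*Step 2: crossing edges.* Put $\kappa=\min\{Y/2,D/8\}$. Take $s$ in the open middle third of the piece, different from every $f_c$. For $v\ge0$ with $\|v\|_1\le\kappa$, let $\theta$ be a subgradient of $\psi_v$ at $s$. Then

$$y_c+\ell_c^\top v\ge\psi_v(s)+\theta(f_c-s)\quad\text{for all }c.\tag{11}$$

Equality holds on the support of a mixture attaining $\psi_v(s)$. That support contains actions on both sides of $s$.

Comparing $\theta$ with the chords to $0$ and to $f_b$ gives

$$-P\le\frac{\psi(s)-\kappa}s\le\theta\le1+\frac{\kappa-\psi_-(s)}{f_b-s}\le1.$$

Hence $(y_c+\ell_c^\top v-\theta f_c)_c\in\mathcal Y$. By Lemma 2(i), some edge crosses level $s$ and has equality in (11) at both ends. Let $\mathcal E_s$ collect these edges as $v$ varies.

The chords to $s\pm l/3$ give

$$\psi(s)-\psi(s-l/3)-\kappa\le\theta l/3\le\psi(s+l/3)-\psi(s)+\kappa.\tag{12}$$

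The second difference of $\psi$ at these three points equals that of $\psi_+$ and that of $\psi_-$. By their monotonicity and their ranges on the piece, it is at most $\kappa$. So (12) confines $\theta$ to an interval $\Theta$, independent of $v$, with $|\Theta|\le9\kappa/l$. It also gives $|\theta|\le3Y/l$.

*Step 3: these edges are short.* Let $e\in\mathcal E_s$ and $\tau=\nabla_ef$. Equality in (11) shows that each end has $y_c\le2Y+3Y\tau/l$. By (9),

$$\tau^2\le\delta_e^2\omega^2\max\{1,3\tau/l\}.$$

If $\tau>l/3$, this would give $\tau\le3\omega^2/l<l/3$. Hence $\tau\le l/3$, and so $\tau\le\omega\delta_e$. In particular, the values of $f$ at both ends lie within $\omega$ of $s$ and in the interior of the piece.

*Step 4: their ends are nearly optimal.* Equality in (11) also gives

$$f_c-y_c\ge g-\psi_-(s)-\kappa+(1-\theta)(f_c-s).$$

By (12),

$$0\le(1-\theta)l/3\le\psi_-(s-l/3)-\psi_-(s)+\kappa\le D/4.$$

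Therefore $f_c-y_c\ge g-5D/8$, and both ends are counted in $N_i$.

*Step 5: counting.* By Lemma 8, $\mathcal E_s$ has at least $l/(72\omega)$ endpoints. A given action is such an endpoint only for $s$ in an interval of length $2\omega$. Integrating over the middle third gives $2\omega N_i\ge l^2/(216\omega)$, which proves (10).

Finally, sum (10). Using Cauchy–Schwarz, $\sum_iN_i\le N$, and the geometric decay of $Y_i$, we obtain

$$\frac{Ds_2}{8g}=\sum_il_i\lesssim J\sqrt{\rho G}+\sqrt{\rho s_2}+\sqrt{N\rho(JG+s_2)}.$$

Multiply by $g/s_2\le2$ and use $N\ge1$. ∎

### 5.3 Proof of Theorem 4

Remove from $S$ the actions with $q_b=0$, and write $G=G(S)$. If $G=0$, take $p'=0$. Otherwise, set

$$\rho=V^2\max_{e=\{c,c'\}}\frac{W_{r_e}(S)}{G+y_c+y_{c'}}.$$

This is positive, since otherwise (1) and connectivity would force $G=0$. We show that

$$G\lesssim K\Lambda^3\rho.\tag{13}$$

*Conditioning on a cluster.* For nonempty $E\subseteq S$, put $P_E=q(E)$ and $\lambda_E=\sum_{b\in E}q_b\lambda_b/P_E$. For $c\in\Pi$, let

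$$f^E_c=(\ell_c-\ell_a)^\top(\lambda-\lambda_E).$$

Since $P_E\lambda_E\le\lambda$, the vector $(1-\theta)\lambda+\theta\lambda_E$ is nonnegative for $\theta\in[-P_E,1]$. Hence $y-\theta f^E\in\mathcal Y$ on this range, where $y$ is restricted to $\Pi$. By Jensen's inequality and (1), $f^E$ satisfies (9) with $\rho/P_E$ in place of $\rho$.

Define

$$v_c(E)=\sum_{b\in E}q_b(\ell_a-\ell_c)^\top\lambda_b=P_E(f^E_c-y_c),\qquad v(E)=\max_{c\in\Pi}v_c(E).$$

Every family of disjoint sets has $\sum_Ev(E)\le G$, with equality for the family of all singletons.

*Choosing the clusters.* For $\tau\ge0$, let $F(\tau)$ be the maximum of $\sum_E(v(E)-\tau)$ over families of disjoint nonempty subsets of $S$, including the empty family. Then $F$ is convex and piecewise linear, with $F(0)=G$ and $F(G)=0$. If $n(\tau)\le K$ is the size of an optimal family, then $F'=-n$ almost everywhere. Thus

$$G=\int_0^Gn(\tau)\,d\tau.$$

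Fix $\tau>0$ and an optimal family. Each member has $v(E)\ge\tau$. Call $c$ *good for $E$* if $v_c(E)\ge v(E)-\tau/3$. No action is good for two members, because merging them would lose at most $2\tau/3$ and save $\tau$. The numbers $N_E$ of good actions therefore sum to at most $K$.

Apply Lemma 9 with $D=\tau/(3P_E)$, and multiply by $P_E$. With $J_E=1+\log(1/P_E)$, this gives

$$\tau\lesssim\sqrt{N_E\,\rho\,(v(E)+P_EJ_EG)}+J_E\sqrt{P_E\rho G}.$$

We have $\sum_EP_EJ_E\lesssim\Lambda$ and $\sum_EP_EJ_E^2\lesssim\Lambda^2$. Indeed, $J_E\lesssim\Lambda$ when $P_E\ge K^{-2}$, and $P_EJ_E^2\lesssim\sqrt{P_E}\le1/K$ otherwise. Summing over the family and using Cauchy–Schwarz gives

$$n\tau\lesssim\sqrt{K\Lambda\rho G}+\Lambda\sqrt{n\rho G},\qquad\text{so}\qquad n(\tau)\lesssim\frac{\sqrt{K\Lambda\rho G}}\tau+\frac{\Lambda^2\rho G}{\tau^2}.$$

The range $\tau\le G/(2K)$ contributes at most $G/2$ to the integral. Integrating over the rest yields $G\lesssim\Lambda\sqrt{K\Lambda\rho G}+K\Lambda^2\rho$, which implies (13).

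*Choosing $p'$.* Let $e=\{c,c'\}$ attain the maximum in the definition of $\rho$, and take

$$p'=\frac{G}{4(G+y_c+y_{c'})}\,r_e.$$

Then $\|p'\|_1\le1/4$ and $\langle p',y\rangle\le G/4$. By (13),

$$W_{p'}(S)=\frac{G\rho}{4V^2}\gtrsim\frac{G^2}{V^2K\Lambda^3}.$$

Maximizing the resulting quadratic bound over $G$ proves the theorem. ∎

## 6 Lower Bounds

A linear dependence on the number of symbols was shown to be necessary by Lattimore and Szepesvári (2019a). The following game combines that effect with standard bandit lower bounds.

**Theorem 10.** *For all $k,m\ge2$, there is a non-degenerate locally observable game without duplicates, with $k$ actions and $m$ symbols, in which the following hold for every $\delta\in(0,1/4]$.*

*(i) For every algorithm and every $T\ge m^2k$, some stochastic environment gives $R_T\gtrsim m\sqrt{kT}$.*

*(ii) Suppose an algorithm has subpolynomial regret in every stochastic environment with a unique optimal action. Then in one such environment with $\Delta_{\min}=\delta$, it has $\liminf_TR_T/\log T\gtrsim m^2k/\delta$.*

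*(iii) For every algorithm and $m^2k/\delta\le C\le\delta T$, some environment satisfying a $(\Delta,C,T)$ self-bounding constraint with $\Delta_{\min}=\delta$ gives $R_T\gtrsim\sqrt{Cm^2k/\delta}$.*

**Proof.** An outcome is a pair $(Z,X)\in\{1,\dots,m-1\}\times\{0,1\}^k$. Action $a$ loses $X_a$ and observes $Z+X_a$. Each action is uniquely optimal for some outcome. Every loss difference equals the difference of the two symbols, so the game is locally observable.

Let $Z$ have law $\pi(z)\propto\min\{z,m-z\}^2$, with $\pi(0)=\pi(m)=0$. The normalizing constant is of order $m^3$. Independently, let the $X_a$ be independent Bernoulli variables with means $\theta_a\in[1/4,3/4]$. The symbol of an action with mean $\theta$ has law $P_\theta(z)=(1-\theta)\pi(z)+\theta\pi(z-1)$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le8(\theta-\theta')^2\sum_{z=1}^m\big(\sqrt{\pi(z)}-\sqrt{\pi(z-1)}\big)^2\lesssim\frac{(\theta-\theta')^2}{m^2}.$$

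(i) When all means are $1/2$, some action $a$ is played at most $T/k$ times in expectation. Lower its mean by $\epsilon=c\,m\sqrt{k/T}$, for a small universal $c$. By the chain rule and Pinsker's inequality, it is then played at most $3T/4$ times in expectation. The regret is at least $\epsilon T/4$.

(ii) Take $\theta=(1/2,1/2+\delta,\dots,1/2+\delta)$. For $a\ne1$, changing $\theta_a$ to $1/2-\delta$ makes $a$ uniquely optimal, at divergence $O(\delta^2/m^2)$ per play. By the change-of-measure bound of Lai and Robbins (1985), the expected number of plays of $a$ is at least $(1-o(1))\log T$ divided by this divergence. Multiply by $\delta$ and sum over $a$.

(iii) Use the environment from (i) for $T'=\lfloor C/\delta\rfloor$ rounds. Afterwards, give the same best action mean $1/2-\delta$ and all others mean $1/2$. The constraint holds because $\delta T'\le C$. The first phase already contributes $\Omega(m\sqrt{kT'})$, and the second contributes a nonnegative amount. ∎

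## Appendix A Omitted Proofs

**Proof of Lemma 1.** An action whose loss vector lies strictly between those of neighbors $a$ and $b$ has cell $\mathcal C_a\cap\mathcal C_b$, so it is degenerate. Hence $w_e$ is supported on $\{a,b\}$.

Form the bipartite graph on the symbols of $a$ and of $b$, joining $\Phi_{ax}$ to $\Phi_{bx}$ for every $x$. Within each component, we may add a constant to $w_e$ on one side and subtract it on the other. Do so to make $w_e$ vanish at one vertex of each component. The values at adjacent vertices have a sum of absolute value at most $\delta_e$, and there are at most $2m$ vertices. Setting $w_e$ to zero on unused symbols, we get $\|w_e\|_\infty\le2m\delta_e$, so $V\le8m$. ∎

**Proof of Lemma 2.** Fix $\nu\in\mathcal P_d$. For almost every $\nu'$, the segment $[\nu',\nu)$ avoids all intersections of two cells of $\Pi$ that have dimension at most $d-3$. Consecutive cells along such a segment are neighbors.

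(i) Write $y_c=\ell_c^\top v+s$. If $v\ne0$, the minimizers are the actions whose cells contain $v/\|v\|_1$. A small ball around this point meets only these cells, and it meets the interior of each. Generic segments within the ball give the required paths. If $v=0$, use the whole simplex in place of the ball.

(ii) If $\nu\notin\mathcal C_a$, a generic segment from the interior of $\mathcal C_a$ to $\nu$ exits into the cell of a neighbor $n$. The function $(\ell_n-\ell_a)^\top(\cdot)$ is positive at the start and zero at the exit, so it is negative at $\nu$. Consequently, for $v\ge0$, the inequalities $(\ell_n-\ell_a)^\top v\ge0$ for all $n\in\mathcal N(a)$ imply $(\ell_b-\ell_a)^\top v\ge0$. Farkas' lemma supplies $u^a_b$.

For $\nu$ in the interior of $\mathcal C_b$, we have

$$0>(\ell_b-\ell_a)^\top\nu\ge\|u^a_b\|_1(\ell_b-\ell_a)^\top\nu,$$

so $\|u^a_b\|_1\ge1$. ∎

**Proof of Lemma 5.** Let $P'\ll P$ be distributions at total variation distance $v$. The map $s\mapsto\sum_\sigma P(\sigma)^{1-s}P'(\sigma)^s$ is convex. It equals $1$ at $s=1$ and is at most $\sqrt{1-v^2}\le1-v^2/2$ at $s=1/2$. It is therefore at most $1-(1-s)v^2$ on $[1/2,1]$.

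Given the symbol of action $c$, the posterior value of $\xi$ is $\xi(q)$ times the likelihood ratio of that symbol under $\lambda'$ and $\lambda$. Taking $s=1/2$ proves (iii).

Taking $s=\alpha$ gives

$$\mathbb E_\sigma(q^{c\sigma}_b)^\alpha\le q_b^\alpha\big(1-\mathrm{TV}_c(\lambda,\lambda_b)^2/\Lambda\big).$$

Since $q_b^\alpha\ge q_b$, this proves (i).

For (ii), the exponent $1/(2\alpha)$ lies in $[1/2,1]$. Jensen's inequality therefore gives

$$\mathbb E_\sigma U_S(q^{c\sigma})\le U_S(q)\Big(1-\frac{\sum_{b\in S}q_b^\alpha\mathrm{TV}_c(\lambda,\lambda_b)^2}{2\Lambda\sum_{b\in S}q_b^\alpha}\Big).$$

Now use $U_S(q)\ge\sqrt{q(S)}$ and $q_b^\alpha/\sum_{b'\in S}q_{b'}^\alpha\ge q_b/(3q(S))$ for $b\in S$. ∎
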